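# On Powell's Restart Test in Conjugate Gradient Methods with Persistent Gradient Errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study conjugate gradient (CG) methods when every gradient carries an arbitrary error of norm at most $\delta$ and no function values are used. The objective is a convex quadratic, or a convex function with Lipschitz Hessian in an explicit neighborhood of a nondegenerate minimizer. We propose to let Powell's restart test insert a steepest descent step without discarding the accumulated direction. Under an inexact line search, and for every tolerance $\varepsilon$ above a constant multiple of $\delta$, the resulting method returns an average of its iterates with true gradient norm at most $2\varepsilon$. It takes $O(\sqrt\kappa\log(1/\varepsilon))$ iterations when the Hessian has condition number $\kappa$, and $O(\varepsilon^{-1/2})$ iterations on any convex quadratic with a minimizer. The accuracy and both orders are optimal, and the method uses no problem constants. With line searches that are exact for the computed gradients, the Fletcher-Reeves and Dai-Yuan methods reach the same accuracy, with or without Powell's restart. At this accuracy, however, the usual restart can force all four classical CG methods to take $\Omega(\kappa)$ iterations.

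**Key words:** *CG method, Powell's restart strategy, inexact gradient, attainable accuracy, optimal complexity*

**Mathematics Subject Classification:** *90C30, 90C25, 65F10*

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x) \tag{1.1}$$

when the gradient can be computed only approximately. At the iterate $x_k$ a method receives a vector $g_k$ with

$$\|g_k-\nabla f(x_k)\|\le\delta . \tag{1.2}$$

The errors need not tend to zero, and they may be chosen by an adversary. All other operations are exact. Such errors matter most near a solution, so we work in the following setting.

**Assumption 1.1.** The function $f$ is convex and differentiable, with a minimizer $x^*$. Let $A$ be symmetric with $0\preceq A\preceq LI$, and put $q(x)=\frac12(x-x^*)^TA(x-x^*)$ and $q_k=q(x_k)$. One of the following holds:

(i) $f=f(x^*)+q$ and $\|x_1-x^*\|\le R$;

(ii) $A\succeq\mu I$ with $\mu>0$, and $\|\nabla f(x)-A(x-x^*)\|\le\frac M2\|x-x^*\|^2$ whenever $q(x)\le q_1$.

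Case (i) allows singular quadratics. Case (ii) covers strictly convex quadratics, with $M=0$, and functions with an $M$-Lipschitz Hessian and $A=\nabla^2f(x^*)\succ0$. We write $\kappa=L/\mu$.

A CG method starts from $d_1=-g_1$ and sets

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k . \tag{1.3}$$

With $y_k=g_{k+1}-g_k$, the Fletcher-Reeves (FR) [7], Polak-Ribière-Polyak (PRP) [20, 21], Hestenes-Stiefel (HS) [13] and Dai-Yuan (DY) [6] choices are

$$\beta_k^{FR}=\frac{\|g_{k+1}\|^2}{\|g_k\|^2},\quad \beta_k^{PRP}=\frac{g_{k+1}^Ty_k}{\|g_k\|^2},\quad \beta_k^{HS}=\frac{g_{k+1}^Ty_k}{d_k^Ty_k},\quad \beta_k^{DY}=\frac{\|g_{k+1}\|^2}{d_k^Ty_k}.$$

Powell [22] proposed to restart when

$$|g_k^Tg_{k+1}|>c\|g_{k+1}\|^2, \tag{1.4}$$

where $c\in(0,1)$ is fixed. Kou, Zhang, Ai and Liu [15] set $\beta_k=0$ in this event and studied the resulting FR\*, PRP\*, HS\* and DY\* methods.

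Numerical error is the second concern of [15]. Following Hager and Zhang [11] and Dai and Kou [5], its authors relax the line search so that rounding errors do not stop the iteration early. Their analysis allows only summable errors in function values, requires exact gradients, and gives no rate. It leaves open how accurate a CG method can become when errors persist, whether it remains faster than steepest descent, and whether (1.4) helps.

Earlier work answers parts of these questions. Woźniakowski [28] and Bollen [3] analyzed CG variants under rounding errors, with guaranteed rates of steepest descent type. Faster rates follow from Greenbaum's theory [10] and related analyses [4, 8, 17], provided that the relative perturbation of the recurrence is small in terms of $\kappa$ or the number of steps. Under (1.2) this fails as the gradient approaches $\delta$. The theory of inexact Krylov methods [25, 26] mainly controls the gap between true and computed residuals. Nemirovskii [18] treats a fixed perturbation of the data, and Ryabtsev [23] observed experimentally that noise does not accumulate in CG. Noise-tolerant line search frameworks [1, 2] safeguard the angle of the direction and do not give acceleration. Accelerated bounds with gradient errors are known for Nesterov's method with given problem constants [24], and for subspace minimization [16].

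We measure our results by the following quantities, where $\varepsilon>0$ is the tolerance.

| | $K$ | $\Gamma$ | $\nu$ | $F(t)$ |
|---|---|---|---|---|
| Case (i) | $LR/\varepsilon$ | $1$ | $\delta/\varepsilon$ | $2Rt$ |
| Case (ii) | $\kappa$ | $\log(2+\mu q_1/\varepsilon^2)$ | $\delta/\varepsilon+M\sqrt{q_1/\mu^3}$ | $2t^2/\mu$ |

All our upper bounds require $\nu$ to be below a small constant, which is independent of $n$ and $K$. Thus $\varepsilon$ may be a constant multiple of $\delta$. For nonquadratic $f$ the requirement also makes the results local.

Our first and main contribution is a method that answers (1.4) with one steepest descent step but keeps its memory. Under an inexact line search it finds $z$ with $\|\nabla f(z)\|\le2\varepsilon$ in $O(1+\sqrt K\,\Gamma)$ iterations. This is the worst-case order of CG *without* errors, and no method can guarantee a gradient norm below $\delta$. On a quadratic with exact gradients and exact line searches, the method is linear CG. To our knowledge, no CG method was previously known to keep the optimal rate down to the optimal accuracy.

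Second, suppose that $g_{k+1}^Td_k=0$ at every step. Then FR\* and DY\*, with averaged output, reach the same accuracy in $O(1+\sqrt K\,\Gamma+K\nu^{1/3})$ iterations. The unrestarted FR and DY methods also reach it, and they have the optimal order when $\nu\sqrt K$ is small.

Third, all four restarted methods can need $\Omega(\kappa\delta/\varepsilon)$ iterations on a quadratic in three variables. So at the optimal accuracy the usual response to Powell's test can destroy acceleration, while the response proposed here preserves it.

Section 2 introduces the line search and proves the basic estimates. Section 3 presents the new method, and Section 4 treats the FR and DY methods. Lower bounds are given in Section 5, and Section 6 concludes.

## 2 The Line Search and the Averaged Gradient

From now on $x^*=0$. We write

$$s_k=x_{k+1}-x_k,\qquad r_k=\|g_k\|,\qquad e_k=g_k-Ax_k,\qquad \delta_k=\delta+Mq_k/\mu .$$

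In case (i), every term containing $M$ is zero. If $q_k\le q_1$, then $\|e_k\|\le\delta_k$.

Fix $\sigma\in[0,1)$. A stepsize $\alpha_k>0$ is accepted if

$$-\sigma\|d_k\|^2\le g_{k+1}^Td_k\le0 . \tag{2.1}$$

When $-g_k^Td_k=\|d_k\|^2$, this is the curvature condition of [15] with $\sigma_1=\sigma$ and $\sigma_2=0$. Since no function value appears, errors in function values are irrelevant.

We keep an average $v_k$ of the computed gradients and the same average $z_k$ of the iterates:

$$v_1=g_1,\quad z_1=x_1,\quad v_{k+1}=(1-\lambda_k)v_k+\lambda_kg_{k+1},\quad z_{k+1}=(1-\lambda_k)z_k+\lambda_kx_{k+1}. \tag{2.2}$$

For $v_k\ne0$ the weight is

$$\lambda_k=\begin{cases}\text{a minimizer of }\|(1-\lambda)v_k+\lambda g_{k+1}\|\text{ on }[0,1],&\text{if } g_{k+1}^Tv_k>0;\\[2pt] 1-\|g_{k+1}\|^2/\|g_{k+1}-v_k\|^2,&\text{otherwise.}\end{cases} \tag{2.3}$$

The first branch is the rule of the conjugate subgradient and shortest residual methods [12, 27], and of minimal residual smoothing [30]. The second branch ensures that old gradients lose weight whenever $v_k$ becomes shorter. We put $a_k=\|v_k\|$.

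**Lemma 2.1.** *The rule (2.3) gives*

$$g_{k+1}^Tv_{k+1}\ge a_{k+1}^2,\qquad (1-\lambda_k)a_k^2\le a_{k+1}^2, \tag{2.4}$$

*and $a_{k+1}\le a_k$. If $g_{k+1}^Tv_k\le\sigma a_k^2$ and $a_{k+1}>0$, then*

$$a_{k+1}^{-2}\ge a_k^{-2}+(1-\sigma)^2r_{k+1}^{-2}. \tag{2.5}$$

*Proof.* Write $g=g_{k+1}$, $\gamma=g^Tv_k$ and $D=\|g-v_k\|^2$.

Let $\gamma\le0$. Then $\lambda_kD=a_k^2-2\gamma$ and $\lambda_k\in(0,1]$. Expanding gives

$$a_{k+1}^2=(1-\lambda_k)a_k^2=a_k^2r_{k+1}^2/D,\qquad (g-v_{k+1})^Tv_{k+1}=-(1-\lambda_k)\gamma\ge0 .$$

All claims follow, because $D\ge a_k^2+r_{k+1}^2$.

Let $\gamma>0$. Then $v_{k+1}$ is the projection of the origin onto the segment $[v_k,g]$. Hence $a_{k+1}\le a_k$, and both $g^Tv_{k+1}$ and $v_k^Tv_{k+1}$ are at least $a_{k+1}^2$. The second inequality in (2.4) is trivial if $\lambda_k\in\{0,1\}$. Otherwise it follows from $a_{k+1}^2=v_k^Tv_{k+1}=(1-\lambda_k)a_k^2+\lambda_k\gamma$. For (2.5), put $p=v_k/a_k^2$ and $p'=v_{k+1}/a_{k+1}^2$. Since $p^Tp'\ge\|p\|^2$, we have $\|p'\|^2\ge\|p\|^2+\|p'-p\|^2$. It remains to note that $g^T(p'-p)\ge1-\sigma$. □

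All methods of Sections 3 and 4 have the following form, which we call an *averaged CG method*. While $a_k>\varepsilon$, the method chooses $d_k\in\{-v_k,-g_k\}$, takes a step satisfying (2.1), and applies (2.2). It uses either (2.3) or $\lambda_k=1$, the latter being a restart. Let $N\le\infty$ be the number of steps taken. The inequalities (2.4) also hold at a restart, so

$$-g_k^Td_k\ge\|d_k\|^2,\qquad \|d_k\|\ge a_k,\qquad (g_k-v_k)^Td_k\le0 . \tag{2.6}$$

For $d_k=-g_k$, the last inequality follows from $(g_k-v_k)^Tg_k=\|g_k-v_k\|^2+(g_k-v_k)^Tv_k$.

Condition (2.1) can always be met if $2\delta<\sigma\varepsilon$. Indeed, $\psi(\alpha)=\nabla f(x_k+\alpha d_k)^Td_k$ is continuous and nondecreasing, with $\psi(0)\le-\|d_k\|^2+\delta\|d_k\|$ and $\sup\psi\ge0$. The steps with

$$-\sigma\|d_k\|^2+\delta\|d_k\|\le\psi(\alpha)\le-\delta\|d_k\|$$

form an interval of positive length and are accepted whatever the error. A rejected trial reveals on which side of this interval it lies, so expansion and bisection terminate.

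With $\lambda_0=1$, we have $v_k=\sum_{j\le k}\pi_{kj}g_j$ and $z_k=\sum_{j\le k}\pi_{kj}x_j$, where the weights $\pi_{kj}=\lambda_{j-1}\prod_{l=j}^{k-1}(1-\lambda_l)$ sum to one. By (2.4), $\sum_{j\le i}\pi_{kj}=\prod_{l=i}^{k-1}(1-\lambda_l)\le a_k^2/a_i^2$. Taking the last $i\le k$ with $a_i\ge t>0$, and then integrating over $t$, we obtain

$$\sum_{j:\,a_j\ge t}\pi_{kj}\le\min\Big\{1,\frac{a_k^2}{t^2}\Big\},\qquad \sum_j\pi_{kj}a_j\le2a_k . \tag{2.7}$$

The next lemma describes one step. Put $t_k=-g_k^Ts_k$.

**Lemma 2.2.** *Let Assumption 1.1 hold, and consider a step $k\le N$ of an averaged CG method. If $q_k\le q_1$ and $4\delta_k\le(1-\sigma)a_k$, then*

$$a_k\|s_k\|\le t_k\le4(q_k-q_{k+1}),\qquad (1-\sigma)^2\|d_k\|^2\le\|y_k\|^2\le6Lt_k . \tag{2.8}$$

*Proof.* By (2.6), $t_k\ge a_k\|s_k\|\ge4\delta_k\|s_k\|$, so $(Ax_k)^Ts_k\le-\frac34t_k<0$.

Suppose that $q_{k+1}>q_k$. Then the segment $[x_k,x_{k+1}]$ contains a point $w\ne x_k$ with $q(w)=q_k$, and $(Aw)^Ts_k=-(Ax_k)^Ts_k\ge\frac34t_k$. Convexity of $f$ gives

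$$g_{k+1}^Ts_k\ge\nabla f(w)^Ts_k-\delta\|s_k\|\ge\tfrac34t_k-\delta_k\|s_k\|>0,$$

contrary to (2.1). Thus $q_{k+1}\le q_k$ and $\|e_{k+1}\|\le\delta_k$. Consequently

$$2(q_k-q_{k+1})=-(g_k+g_{k+1}-e_k-e_{k+1})^Ts_k\ge t_k/2 .$$

By (2.1) and (2.6), $y_k^Td_k\ge(1-\sigma)\|d_k\|^2$. Hence $\|y_k\|\ge(1-\sigma)\|d_k\|\ge4\delta_k$, and so $\|y_k\|\le2\|As_k\|$. Finally,

$$\|As_k\|^2\le Ls_k^TAs_k\le L\big(y_k^Ts_k+2\delta_k\|s_k\|\big)\le\tfrac32Lt_k .\qquad □$$

The central estimate says that $v_k$ cannot become short before $q_k$ becomes small. In exact linear CG this follows from the identity $2q_k=x_k^Tv_k$, which goes back to [13]. We show that one side of the identity survives, up to an error that does not grow with the number of iterations.

**Lemma 2.3.** *Let Assumption 1.1 hold with $\nu\le(1-\sigma)/100$. Then every averaged CG method satisfies (2.8) and $\delta_k\le2\nu a_k$ for $k\le N$, and*

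$$q_k\le F(\hat a_k)\quad\text{for } k\le N+1,\qquad\text{where }\hat a_k=\max\{a_k,\varepsilon\}. \tag{2.9}$$

*If $N<\infty$, then*

$$\|\nabla f(z_{N+1})\|\le2\varepsilon,\qquad q(x_{N+1})\le F(\varepsilon). \tag{2.10}$$

*Proof.* We prove by induction that (2.9) holds, that $q_k\le q_1$, and that $\|x_k\|\le2R$ in case (i). Fix $k\le N+1$ and assume these claims for all $j<k$. For such $j$ we have $a_j>\varepsilon$ and

$$\frac{\delta_j}{a_j}\le\frac{\delta}{a_j}+\sqrt2\,M\mu^{-3/2}\sqrt{q_j}\le2\nu . \tag{2.11}$$

Thus Lemma 2.2 applies to every step $j<k$, and $q_k\le\dots\le q_1$.

*Step 1: a recursion for the defect.* Define

$$E_j=2q_j-x_j^Tv_j,\qquad E_j'=2q_{j+1}-x_{j+1}^Tv_j,\qquad \phi(u,a)=\frac{8\delta u}{a}+12M\Big(\frac u\mu\Big)^{3/2}.$$

For $j<k$, relations (2.1), (2.6) and (2.8) give

$$E_j'-E_j=(g_j-v_j)^Ts_j+g_{j+1}^Ts_j-(e_j+e_{j+1})^Ts_j\le\frac{8\delta_j}{a_j}(q_j-q_{j+1}).$$

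Use (2.11) and $\sqrt{q_j}\,(q_j-q_{j+1})\le q_j^{3/2}-q_{j+1}^{3/2}$. With $H_j=E_j+\phi(q_j,a_j)$, this yields

$$E_j'+\phi(q_{j+1},a_j)\le H_j . \tag{2.12}$$

By (2.2),

$$E_{j+1}=(1-\lambda_j)E_j'-\lambda_je_{j+1}^Tx_{j+1},\qquad E_1=-e_1^Tx_1. \tag{2.13}$$

Let $j+1<k$. By (2.4), $\phi(u,a_j)\ge\sqrt{1-\lambda_j}\,\phi(u,a_{j+1})$. Since $1-(1-\lambda)^{3/2}\le\frac32\lambda$ on $[0,1]$, relations (2.12) and (2.13) imply

$$H_{j+1}\le(1-\lambda_j)H_j+\lambda_jB_{j+1},\qquad\text{where } B_j=\delta_j\|x_j\|+\tfrac32\phi(q_j,a_j).$$

Also $H_1\le B_1$. Hence $H_j\le\sum_i\pi_{ji}B_i$ for $j<k$. One more use of (2.12) and (2.13) gives

$$2q_k\le(a_k+\delta_k)\|x_k\|+\sum_{j<k}\pi_{kj}B_j . \tag{2.14}$$

*Step 2: the sum in (2.14) is at most $60\nu F(\hat a_k)$.* In case (i), the induction hypothesis gives $B_j\le26\delta R\le13\nu F(\hat a_k)$.

In case (ii), we have $\|x_j\|\le\sqrt{2q_j/\mu}\le2a_j/\mu$, so

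$$B_j\le26\delta a_j/\mu+20M(q_j/\mu)^{3/2}.$$

If $j<k$ and $q_j\ge t$, then $a_j^2\ge\mu t/2$. Therefore (2.7) gives

$$\sum_{j<k}\pi_{kj}q_j^{3/2}\le\int_0^{q_1}\frac32\sqrt t\;\frac{2a_k^2}{\mu t}\,dt=\frac{6a_k^2\sqrt{q_1}}{\mu}.$$

Together with the second part of (2.7), this bounds the sum by $\big(26\delta/\varepsilon+60M\sqrt{q_1/\mu^3}\big)F(\hat a_k)$.

*Step 3: $\|x_k\|\le2R$ in case (i).* For $j<k$ we claim that

$$x_{j+1}^Td_j\le26\delta R-2q_{j+1}.$$

If $d_j=-v_j$, this follows from $E_j'\le H_j\le26\delta R$. If $d_j=-g_j$, then

$$x_{j+1}^Td_j=-2q_{j+1}+(g_{j+1}-e_{j+1})^Ts_j-e_j^Tx_{j+1}.$$

The claim now follows from (2.1), since $\|s_j\|\le4q_j/a_j\le8R$ and $\|x_{j+1}\|\le10R$.

Next,

$$\|x_{j+1}\|^2-\|x_j\|^2=2\|s_j\|\frac{x_{j+1}^Td_j}{\|d_j\|}-\|s_j\|^2 .$$

The right side is nonpositive if $q_{j+1}\ge13\delta R$, and it never exceeds $(26\nu R)^2$. After the first step with $q_{j+1}<13\delta R$, the remaining steps have total length at most $52\nu R$ by (2.8). Hence $\|x_k\|\le(1+78\nu)R\le2R$.

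*Step 4: conclusion.* Suppose that $q_k>F(\hat a_k)$. In both cases this gives $\hat a_k\|x_k\|\le q_k$ and $\delta_k\|x_k\|\le2\nu q_k$. Then (2.14) yields $2\le1+62\nu$, which is false. The induction is complete.

Finally, let $k=N+1$, so that $a_k\le\varepsilon$. The second part of (2.10) is (2.9). By convexity, $q(z_k)\le\sum_j\pi_{kj}q_j\le q_1$. Moreover $q_j\le\sqrt{2q_1/\mu}\,\hat a_j$ in case (ii), and $\sum_j\pi_{kj}\hat a_j\le3\varepsilon$ by (2.7). Thus

$$\|\nabla f(z_k)-v_k\|\le\delta+\frac{2M}\mu\sum_j\pi_{kj}q_j\le9\nu\varepsilon ,$$

which proves the first part. □

To count iterations we group them by the size of $q_k$. Put $\varepsilon_i=2^i\varepsilon$. Let $I_i$ consist of those $k\le N$ for which $i$ is the least nonnegative integer with $q_k\le F(2\varepsilon_i)$. Under the hypotheses of Lemma 2.3, each $I_i$ is an interval of integers, and

$$a_k>\varepsilon_i\quad(k\in I_i),\qquad L\sum_{k\in I_i}t_k\le K_i\varepsilon_i^2,\qquad\text{where } K_i=\frac{4LF(2\varepsilon_i)}{\varepsilon_i^2}. \tag{2.15}$$

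Here $K_i=16K2^{-i}$ in case (i), and $K_i=32K$ in case (ii). If $i\ge1$ and $I_i\ne\emptyset$, then $F(\varepsilon_i)<q_1$. This implies $2^i<K/4$ in case (i), and $4^i<\mu q_1/\varepsilon^2$ in case (ii). Hence

$$\sum_{i:\,I_i\ne\emptyset}\big(1+\sqrt{K_i}\big)\le C\big(1+\sqrt K\,\Gamma\big). \tag{2.16}$$

Here and below, $C$ denotes constants that depend at most on $c$ and $\sigma$.

## 3 On Powell's Test with Retained Memory

By (2.5), a small gradient shortens $v_k$ substantially. We also need a large gradient to reduce $q$ substantially, and Powell's test certifies this. If (1.4) does not hold, then $y_k^Tg_{k+1}\ge(1-c)r_{k+1}^2$, so $r_{k+1}\le\|y_k\|/(1-c)$. Since $r_k\le r_{k+1}+\|y_k\|$, relation (2.8) gives

$$r_k^2+r_{k+1}^2\le CLt_k . \tag{3.1}$$

If (1.4) holds, one steepest descent step supplies the missing decrease. Such steps are called spacer steps [29]. Because of the last inequality in (2.6), they can be taken without discarding $v_k$.

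**Algorithm 3.1** (The Averaged CG Method with Spacer Steps)**.**

Step 0. Choose $x_1$, $\varepsilon>0$, $\sigma\in[0,1)$ and $c\in(0,1)$. Put $v_1=g_1$, $z_1=x_1$ and $k=1$. Iteration 1 is regular.

Step 1. If $\|v_k\|\le\varepsilon$, return $z_k$ and $x_k$.

Step 2. Put $d_k=-v_k$ in a regular iteration and $d_k=-g_k$ in a spacer iteration. Find $x_{k+1}=x_k+\alpha_kd_k$ satisfying (2.1).

Step 3. Compute $v_{k+1}$ and $z_{k+1}$ from (2.2) and (2.3).

Step 4. If iteration $k$ is regular and (1.4) holds, make iteration $k+1$ a spacer; otherwise make it regular. Increase $k$ by one and go to Step 1.

The algorithm stores a fixed number of vectors and uses none of $L$, $\mu$, $R$, $M$ and $\delta$. On a quadratic with exact gradients and exact line searches it is linear CG: its directions are positive multiples of the FR directions by (4.2) below, and (1.4) never holds.

**Theorem 3.2.** *Let Assumption 1.1 and (1.2) hold, with $\nu\le(1-\sigma)/100$. For any gradient errors and any steps satisfying (2.1), Algorithm 3.1 stops after*

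$$N\le C\big(1+\sqrt K\,\Gamma\big)$$

*iterations, where $C$ depends only on $c$ and $\sigma$. Its output satisfies $\|\nabla f(z_{N+1})\|\le2\varepsilon$ and $q(x_{N+1})\le F(\varepsilon)$.*

*Proof.* Fix $i$, and let $J$ be any finite set of regular iterations $k$ with $k,k+1\in I_i$. For $k\in J$, condition (2.1) gives $g_{k+1}^Tv_k\le\sigma a_k^2$, so (2.5) applies. Since $a_k$ never increases, summation and (2.15) give

$$\sum_{k\in J}r_{k+1}^{-2}\le(1-\sigma)^{-2}\varepsilon_i^{-2}.$$

If (1.4) does not hold at $k\in J$, then $r_{k+1}^2\le CLt_k$ by (3.1). Otherwise $d_{k+1}=-g_{k+1}$, and $r_{k+1}^2\le CLt_{k+1}$ by (2.8). Thus (2.15) also gives

$$\sum_{k\in J}r_{k+1}^2\le CK_i\varepsilon_i^2 .$$

By the Cauchy-Schwarz inequality, $|J|^2\le CK_i$. Spacer iterations are never consecutive, so $|I_i|\le2+C\sqrt{K_i}$. The bound on $N$ follows from (2.16), and the bounds on the output follow from Lemma 2.3. □

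Obtaining acceleration from a weighted sum of gradients and a sufficient decrease is an idea of Nemirovsky and Yudin [19]. See [14] for a recent accelerated CG method with exact gradients. The new ingredient here is Lemma 2.3, which controls the errors at every $\varepsilon$ above a fixed multiple of $\delta$.

## 4 On FR and DY Methods

In this section the line search is exact for the computed gradient:

$$\alpha_k>0,\qquad g_{k+1}^Td_k=0 . \tag{4.1}$$

This is (2.1) with $\sigma=0$. If a search achieves only $|g_{k+1}^Td_k|\le\delta\|d_k\|$, as the true line minimizer does, one can remove from $g_{k+1}$ its component along $d_k$. This enforces (4.1) and at most doubles $\delta$.

Under (4.1) we have $\beta_k^{DY}=\beta_k^{FR}$. Take $d_k=-v_k$ and put $p_k=v_k/a_k^2$. At the start and at each restart, $p_k=g_k/r_k^2$. Between restarts, (2.3) gives

$$p_{k+1}=p_k+g_{k+1}/r_{k+1}^2,\qquad a_{k+1}^{-2}=a_k^{-2}+r_{k+1}^{-2}. \tag{4.2}$$

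Hence $-r_k^2p_k$ is the FR direction in (1.3). The following algorithm therefore generates the FR\* and DY\* iterates of [15], adding only a stopping rule and an averaged output.

**Algorithm 4.1** (The FR\* and DY\* Methods with Averaged Output)**.** In Algorithm 3.1, make every iteration regular and require (4.1). In Step 3, take $\lambda_k=1$ whenever (1.4) holds.

Omitting the last instruction gives the unrestarted FR and DY methods.

To see how quickly errors destroy conjugacy, put

$$p_k^-=p_k-g_k/r_k^2,\qquad S_k=r_k^2(p_k^-)^TAp_k,\qquad \omega_k=\delta_k/a_k .$$

At the start and at each restart, $p_k^-=0$ and $S_k=0$. Otherwise $p_k^-=p_{k-1}$.

**Lemma 4.2.** *Under the hypotheses of Lemma 2.3, Algorithm 4.1, with or without restarts, satisfies*

$$|g_k^Tg_{k+1}|\le t_k|S_k|+2\omega_kr_k^2\qquad(k\le N). \tag{4.3}$$

*If $k<N$ and no restart follows step $k$, then*

$$t_k|S_{k+1}-S_k|\le3\omega_k(r_k^2+r_{k+1}^2). \tag{4.4}$$

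*Proof.* Since $g_k^Tp_k=1$, we have $s_k=-t_kp_k$. Thus $t_kAp_k=g_k-g_{k+1}+\Delta$, where $\Delta=e_{k+1}-e_k$ and $\|\Delta\|\le2\delta_k$. Take inner products with $r_k^2p_k^-$ and, in the second situation, with $r_{k+1}^2p_{k+1}$. Using $g_k^Tp_k^-=g_{k+1}^Tp_k=0$, we get

$$t_kS_k=g_k^Tg_{k+1}+r_k^2\Delta^Tp_k^-,\qquad t_kS_{k+1}=g_k^Tg_{k+1}+\Delta^T(r_{k+1}^2p_k+g_{k+1}).$$

Both claims follow from $\|p_k^-\|\le\|p_k\|=1/a_k$ and $r_{k+1}\le r_kr_{k+1}/a_k\le(r_k^2+r_{k+1}^2)/(2a_k)$. □

**Theorem 4.3.** *Let Assumption 1.1, (1.2) and (4.1) hold, with $\nu\le1/100$. Then Algorithm 4.1, with or without restarts, stops with an output satisfying (2.10). Moreover:*

*(a) with Powell's restart, $N\le C\big(1+\sqrt K\,\Gamma+K\nu^{1/3}\big)$;*

*(b) without restarts, $N\le C\big(1+\sqrt K\,\Gamma\big)$ provided that $\nu\sqrt K\le c_0$, where $c_0>0$ is an absolute constant.*

*Proof.* For $k\in I_i$ we have

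$$\omega_k\le\nu_i:=\frac{\delta}{\varepsilon_i}+\frac M\mu\min\Big\{\frac{q_1}{\varepsilon_i},\frac{8\varepsilon_i}{\mu}\Big\}.$$

The first term decreases geometrically in $i$. The second is at most $M\sqrt{8q_1/\mu^3}$ and decreases geometrically on both sides of its peak. Hence

$$\sum_i\nu_i\le C\nu,\qquad \sum_i\nu_i^{1/3}\le C\nu^{1/3}. \tag{4.5}$$

(a) Split any finite initial part of $I_i$ into blocks at the restarts. Consider a block with $m\ge2$ steps, numbered $1,\dots,m$, and let $T=t_1+\dots+t_m$. Inequality (3.1) holds for $k<m$, so $\sum_{k\le m}r_k^2\le CLT$. By (4.2) and (2.15), $\sum_{k\le m}r_k^{-2}\le\varepsilon_i^{-2}$. Therefore

$$m^2\varepsilon_i^2\le CLT. \tag{4.6}$$

In particular, the first and last blocks have at most $1+C\sqrt{K_i}$ steps each.

Every other block begins and ends with a restart. It has $m\ge2$, because the two gradients of a steepest descent step are orthogonal by (4.1). From $S_1=0$, (3.1) and (4.4) we get $|S_m|\le CmL\nu_i$. The test (1.4) holds at step $m$, and $r_{m+1}>\varepsilon_i$. Thus (4.3) gives

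$$c\,\varepsilon_i^2<t_m|S_m|+2\nu_ir_m^2\le Cm\nu_iLT .$$

Multiplying this by the square of (4.6) yields $m\le C\nu_i^{1/3}LT/\varepsilon_i^2$. Summing over the blocks and using (2.15), we find

$$|I_i|\le C\big(1+\sqrt{K_i}+K_i\nu_i^{1/3}\big).$$

Now (2.16), (4.5) and $K_i\le32K$ prove (a).

(b) Without restarts, $a_k^{-2}=\sum_{j\le k}r_j^{-2}$. The $r_j$ are bounded because $q_j\le q_1$. So the method stops, whatever the size of $\nu\sqrt K$.

Suppose that $k\le N$ and $|S_j|\le L$ for all $j\le k$. This is true for $k=1$. By (2.8) and (4.3),

$$r_j^2+r_{j+1}^2=\|y_j\|^2+2g_j^Tg_{j+1}\le8Lt_j+4\omega_jr_j^2\qquad(j\le k).$$

Since $\omega_j\le1/50$, we have $r_j^2+r_{j+1}^2\le9Lt_j$. The Cauchy-Schwarz inequality and (2.15) then give $|I_i\cap[1,k]|\le3\sqrt{K_i}$. If $k<N$, relations (4.4) and (4.5) imply

$$|S_{k+1}|\le27L\sum_{j\le k}\omega_j\le81L\sum_i\nu_i\sqrt{K_i}\le C_1L\nu\sqrt K,$$

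with an absolute constant $C_1$. For $c_0=1/C_1$ the induction continues up to $k=N$. Hence $|I_i|\le3\sqrt{K_i}$ for all $i$, and (2.16) proves (b).

In every case, (2.10) follows from Lemma 2.3. □

Part (b) also applies to ordinary linear CG with inexact matrix-vector products and recursively updated residuals. That recurrence enforces $g_{k+1}^Td_k=0$, and $\delta$ is then a bound on the residual gap. If the steps are positive and the gap is at most a small constant times $\varepsilon/\sqrt\kappa$, the method with averaged output keeps the order $\sqrt\kappa\log(1/\varepsilon)$.

## 5 Lower Bounds

Two standard arguments show that Theorem 3.2 is optimal up to constants.

For the accuracy, let $u$ be a unit eigenvector of $A$ with eigenvalue $\mu$, and put $f_\pm(x)=q(x)\pm\delta u^Tx$. The vector $Ax$ satisfies (1.2) for both functions, so no method can distinguish them by gradients. At every $x$,

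$$\max_\pm\|\nabla f_\pm(x)\|\ge\delta,\qquad \max_\pm\big(f_\pm(x)-\min f_\pm\big)\ge\frac{\delta^2}{2\mu}.$$

For the number of iterations, let $\delta=0$ and let $T_N$ be the Chebyshev polynomial. For every $N$ and $\kappa>1$ there are a quadratic in $N+1$ variables with condition number $\kappa$ and a point $x_1$ such that

$$\|\nabla f(z)\|\ge\|g_1\|\Big/T_N\Big(\frac{\kappa+1}{\kappa-1}\Big)\quad\text{for all } z\in x_1+\operatorname{span}\{g_1,Ag_1,\dots,A^{N-1}g_1\}.$$

This is the classical sharpness of the Chebyshev bound; see [9]. For $\kappa\ge2$ it forces the order $\sqrt\kappa\log(\|g_1\|/\varepsilon)$ on every method that moves in the span of its gradients. Taking $\kappa=N^2$ with $N\ge2$, and $R=\|g_1\|/\mu$, forces the order $\sqrt{LR/\varepsilon}$.

We now show that the usual restart does not attain these orders.

**Theorem 5.1.** *Let $c\in(0,1)$, $0<\nu\le1-c$ and $\kappa\ge192/\nu$. Put $\varepsilon=1/8$ and $\delta=\nu\varepsilon$. There are a quadratic on $\mathbb R^3$ with condition number $\kappa$, a point $x_1$ with $\|\nabla f(x_1)\|\le9\varepsilon$, and a common run of FR\*, PRP\*, HS\* and DY\* satisfying (1.2) and (4.1), such that*

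$$\|\nabla f(z)\|>2\varepsilon\quad\text{for all } z\in\operatorname{conv}\{x_1,\dots,x_{k+1}\}\text{ with } k\le\kappa\nu/64 .$$

*Proof.* Put $b=16/\nu$, $L=2b$ and $\mu=L/\kappa\le1/6$. Let

$$w_1=\frac{b-1}{2(b-\mu)}\in\Big[\frac38,\frac12\Big),\qquad m_0=1-w_1,\quad m_1=1-w_1\mu,\quad m_2=b-w_1\mu^2,$$

$$\theta=\frac{Lm_1-m_2}{Lm_0-m_1},\qquad w_2=\frac{Lm_0-m_1}{L-\theta},\qquad w_3=m_0-w_2 .$$

The numerator of $\theta$ lies in $[5b/6,b+1]$ and its denominator lies in $[b-1,5b/4]$. Hence $\theta\in[2/3,5/3]$ and $w_2\ge3/8$. Substitution gives $w_2\theta^l+w_3L^l=m_l$ for $l=0,1,2$. In particular, $w_3L(L-\theta)=m_2-\theta m_1>0$.

Take $f(x)=\frac12x^TAx$ with $A=\operatorname{diag}(\mu,\theta,L)$, and $g_1=(\sqrt{w_1},\sqrt{w_2},\sqrt{w_3})^T$. Then

$$\|g_1\|^2=g_1^TAg_1=1,\qquad \|Ag_1\|^2=b .$$

We first prescribe the computed gradients, with directions scaled as in (1.3). Let $\alpha_1=1$ and $g_2=(I-A)g_1$. Then $g_2^Tg_1=0$ and $\|g_2\|^2=b-1$. All four formulae give $d_2=-(bI-A)g_1$, and $g_1^TAd_2=0$. Put

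$$\alpha_2=\frac{2b-2+\mu}{2b^2-\mu b+\mu^2}\in\Big(0,\frac1b\Big],\qquad P(t)=1-t-\alpha_2t(b-t).$$

Then $g_2+\alpha_2Ad_2=P(A)g_1$, and $\tau:=P(\mu)=-P(L)$ lies in $[1-2\mu,1-\mu]$.

Let $D=\operatorname{diag}(1,-1,-1)$ and $g_3=\tau Dg_1$. The choice of $w_1$ gives

$$g_3^Td_2=0,\qquad g_3^Tg_1=-\tau\,\frac{1-\mu}{b-\mu}.$$

Since $d_2=-g_2-(b-1)g_1$, it follows that

$$g_3^Tg_2=-(b-1)g_3^Tg_1\ge(1-1/b)\tau^2>c\|g_3\|^2 .$$

Thus (4.1) holds in both steps, and all four methods restart at $x_3$.

It remains to check the errors. With $u=(0,1,0)^T$ we have $g_3-P(A)g_1=\xi u$ for some $\xi$. Since $g_1^TP(A)g_1=0$, we get $\xi\sqrt{w_2}=g_3^Tg_1$, and so $|\xi|\le2/b=\delta$. Choose

$$e_1=-\frac{\xi u}{1+\tau},\qquad x_1=A^{-1}(g_1-e_1).$$

Then $\|\nabla f(x_1)\|\le1+\delta\le9\varepsilon$, $e_2=e_1$, and $e_3=e_1+\xi u=\tau De_1$. Hence $(x_3,g_3)=(\tau Dx_1,\tau Dg_1)$. The matrix $D$ is orthogonal and commutes with $A$, so these two steps can be repeated indefinitely with errors of norm at most $\delta$.

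The first component of $\nabla f(x_{k+1})$ is $\tau^j\sqrt{w_1}$ for $k=2j$, and $\tau^j(1-\mu)\sqrt{w_1}$ for $k=2j+1$. For $k\le1/(2\mu)=\kappa\nu/64$, it is therefore at least $(1-k\mu)\sqrt{w_1}\ge\frac12\sqrt{3/8}>2\varepsilon$. The same bound holds at every convex combination of these iterates. □

Fix a sufficiently small ratio $\delta/\varepsilon$. On strictly convex quadratics with $\kappa\ge2$, Theorems 4.3 and 5.1 and the Chebyshev bound show that the worst case of Algorithm 4.1 has exact order

$$\kappa+\sqrt\kappa\log\big(\|\nabla f(x_1)\|/\varepsilon\big).$$

Algorithm 3.1 removes the term $\kappa$.

## 6 Conclusion

On convex quadratics, and locally on smooth convex functions with a nondegenerate minimizer, a CG method can keep the optimal iteration order until the gradient is within a constant factor of the error level. Powell's test identifies the steps whose progress is in doubt. One steepest descent step repairs them, whereas discarding the accumulated direction can cost a factor of $\sqrt\kappa$.

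Several questions remain. Our bounds count line searches rather than gradient evaluations, and they do not include rounding errors in the vector updates. For FR\* and DY\*, the upper term $\kappa(\delta/\varepsilon)^{1/3}$ and the lower term $\kappa\delta/\varepsilon$ have the same order only when $\varepsilon$ is comparable to $\delta$. We do not know whether the restriction in Theorem 4.3(b) is necessary. For PRP\* and HS\* we have proved only the lower bound.
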